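# Weak Convergence of Empirical Copula Processes with Multivariate Margins

Claude

*Autonomous unpublished manuscript*

**Abstract:** The empirical copula process converges weakly in $\ell^\infty([0,1]^d)$ under a continuity condition on the partial derivatives of the copula (Fermanian, Radulović and Wegkamp, 2002; Segers, 2012). These theorems concern scalar margins.

We extend them to margins of arbitrary dimension, with ranks defined by semi-discrete optimal transport. Scalar margins need only Segers' condition. For the others we assume a nonsingular $C^2$ quantile map on a convex body, and a bounded copula density that is Lipschitz in the corresponding variables. The process centered at its mean then has a Gaussian limit in every dimension. It may be centered at the copula if every margin that depends on the others has dimension at most three. For smooth copula densities this condition is also necessary for a centered Gaussian limit, and when it fails we find the exact exponent of the bias.

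## 1. Introduction

A random vector $X=(X^1,\dots,X^m)$ with continuous marginal distribution functions can be written as

$$X=\big(Q_1(U^1),\dots,Q_m(U^m)\big),\tag{1.1}$$

where $Q_j$ is the quantile function of $X^j$ and each $U^j$ is uniform on $[0,1]$. The distribution function $C$ of $U=(U^1,\dots,U^m)$ is the *copula* of $X$ (Sklar, 1959). It is estimated from the ranks of a sample by the empirical copula $C_n$.

Following Rüschendorf (1976), Deheuvels (1979) and Van der Vaart and Wellner (1996), among others, Fermanian, Radulović and Wegkamp (2002, Theorem 4) proved that $\sqrt n(C_n-C)$ converges weakly in the supremum norm if $C$ has continuous partial derivatives. Segers (2012) weakened this hypothesis at the boundary. Later work treats serial dependence (Bücher and Volgushev, 2013), a weaker metric (Bücher *et al.*, 2014), weighted metrics (Berghaus *et al.*, 2017) and classes of functions (Radulović *et al.*, 2017). In all these results the margins are scalar.

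Often each $X^j$ is a *block* of $p_j$ variables, and the object of interest is the dependence between blocks. Representation (1.1) extends to this situation. Fix a compact convex set $\Omega_j\subset[0,1]^{p_j}$ with nonempty interior, with $\Omega_j=[0,1]$ if $p_j=1$, and let $\mu_j$ be the uniform distribution on it. There is an essentially unique gradient of a convex function, $Q_j=\nabla\psi_j$, that transports $\mu_j$ to the law of $X^j$ (McCann, 1995). This is the quantile map of Chernozhukov *et al.* (2017). Then (1.1) holds with $U^j\sim\mu_j$, and $C$ is a distribution function on $[0,1]^d$, where $d=p_1+\dots+p_m$. When the $\Omega_j$ are unit cubes, $C$ is the *vector copula* of Fan and Henry (2023). We use this name in general.

The purpose of this paper is to prove the weak convergence theorem in this setting. Ghosal and Sen (2022) obtained consistency and rates for empirical quantile maps. Deb and Sen (2023) found limit laws of transport rank statistics under independence. The closest limit theorems we know concern a single block: a functional central limit theorem for transport potentials (González-Sanz *et al.*, 2026), and a central limit theorem for real functionals of the transport map in dimensions two and three (Kono, 2026). We know of no published limit theorem for the copula process of dependent multivariate blocks.

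Let $p^*$ be the largest dimension of a block that is not independent of the vector of the remaining blocks, with $p^*=1$ if there is no such block. Section 2 shows, under conditions (A1) and (A2) below, that $\sqrt n(C_n-\mathbb EC_n)$ has a Gaussian limit in $\ell^\infty([0,1]^d)$, and that $\sqrt n(C_n-C)$ has the same limit if $p^*\le3$. The theorems of Fermanian *et al.* and Segers are contained in the case $p_1=\dots=p_m=1$, for which we claim nothing new.

Section 3 proves a converse: for every smooth copula density with $p^*\ge4$, the bias is $n^{-2/p^*+o(1)}$ and is not $o(n^{-1/2})$. Section 4 treats randomized ranks and resampling. The Appendix contains the estimates for a single block.

Our assumptions force multivariate blocks to have compact support. We do not treat ranks defined by assignment to a finite grid.

## 2. Weak convergence of empirical vector copula processes

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $X$. Let $Q_{nj}$ be the gradient of a convex function that transports $\mu_j$ to the empirical measure of $X_1^j,\dots,X_n^j$. Under our assumptions there are almost surely no ties, so the *cells* $W_i^j=Q_{nj}^{-1}(\{X_i^j\})$ divide $\Omega_j$ into $n$ convex sets of measure $1/n$. For $u=(u^1,\dots,u^m)\in[0,1]^d$, put $A_j=\Omega_j\cap[0,u^j]$ and

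$$C_n(u)=\frac1n\sum_{i=1}^n\prod_{j=1}^m n\mu_j(W_i^j\cap A_j).\tag{2.1}$$

Thus $C_n$ spreads mass $1/n$ uniformly over each set $W_i^1\times\dots\times W_i^m$. Its block margins are the $\mu_j$, so $C$, $C_n$ and $\mathbb EC_n$ have a common Lipschitz constant.

For a scalar block, the observation of rank $r$ has the cell $((r-1)/n,r/n]$. If all blocks are scalar, (2.1) therefore agrees with the usual empirical copula on the grid $\Gamma_n=\{0,1/n,\dots,1\}^d$, and differs from it by at most $d/n$ elsewhere. The classical hypothesis is as follows.

**(A1)** Whenever $p_j=1$, the distribution function of $X^j$ is continuous, and $\partial_jC=\partial C/\partial u^j$ exists and is continuous on $\{u\in[0,1]^d:0<u^j<1\}$.

**Theorem 1** (Fermanian *et al.*, 2002; in this form, Segers, 2012). *If all blocks are scalar and (A1) holds, then $\sqrt n(C_n-C)$ converges weakly in $\ell^\infty([0,1]^d)$ to a tight centered Gaussian process.*

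The known proofs use two features of scalar margins: a box of ranks corresponds to a box of observations, and empirical uniform quantiles are $\sqrt n$-consistent. The first is lost when $p_j\ge2$ and the second when $p_j\ge3$. For multivariate blocks we add an assumption. Write $\bar\mu=\mu_1\otimes\dots\otimes\mu_m$.

**(A2)** If some $p_j\ge2$, then $C$ has a bounded density $c$ with respect to $\bar\mu$. For every such $j$, the function $c$ is Lipschitz in block $j$, uniformly in the other blocks, and $\psi_j$ is of class $C^3$ with positive definite Hessian on the compact set $\Omega_j$.

The condition on $\psi_j$ holds if $\Omega_j$ and the support of $X^j$ are smooth and uniformly convex, and $X^j$ has a smooth positive density on that closed support (Caffarelli, 1996; Urbas, 1997).

We now describe the limit. Write $\nu g=\int g\,d\nu$, and let

$$k_{j,u}(t)=\mathbb P\{U^l\le u^l\text{ for all }l\ne j\mid U^j=t\}.$$

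If $p_j=1$, we use the version given by $\partial_jC$ and put

$$\ell_{j,u}(t)=-\partial_jC(u)\big(\mathbb I_{\{t\le u^j\}}-u^j\big),\tag{2.2}$$

which is read as zero for $u^j\in\{0,1\}$.

If $p_j\ge2$, we use the version obtained by integrating $c$. It is Lipschitz in $t$, uniformly in $u$. Let $M_j=(D^2\psi_j)^{-1}$, and let $h=h_{j,u}\in H^1(\Omega_j)$ be the unique solution of the Neumann problem

$$\int M_j\big(\nabla h-\mathbb I_{A_j}\nabla k_{j,u}\big)\cdot\nabla g\,d\mu_j=0\quad\text{for all }g\in H^1(\Omega_j),\qquad \mu_jh=\mu_j(\mathbb I_{A_j}k_{j,u}).\tag{2.3}$$

It has a continuous version by (E1) in the Appendix. Put $\ell_{j,u}=h_{j,u}-\mathbb I_{A_j}k_{j,u}$. In dimension one, this construction gives (2.2). The functions

$$f_u(z)=\mathbb I_{\{z\le u\}}-C(u)+\sum_{j=1}^m\ell_{j,u}(z^j)$$

are centered under $C$. Let $\mathbb G_C$ be the centered Gaussian process with covariance $\mathbb Ef_u(U)f_v(U)$.

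We need two lemmas and some notation. Let $U_i$ correspond to $X_i$ through (1.1). Let $P_n$ be the empirical measure of the $U_i$, let $\mu_{nj}$ be its block margins, and put $\bar\mu_n=\mu_{n1}\otimes\dots\otimes\mu_{nm}$. The letter $K$ denotes constants that may depend on the model and on fixed exponents, but not on $n$ or $u$. In this section $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

**Lemma 2.** *Let $C$ have a bounded density $c$ with respect to $\bar\mu$. Let $g(z)=g(z;\mu_{n1},\dots,\mu_{nm})$ be jointly measurable, with $|g|\le1$. Then, for $0<t\le1$ and $1\le q<\infty$,*

$$\|P_ng-\bar\mu_n(gc)\|_q\le K\Big(\frac{\log n}{nt}+t\,\|\bar\mu_ng^2\|_q\Big).$$

*Proof.* Brègman (1973) proved that a zero-one matrix with row sums $r_i\ge1$ has permanent at most $\prod_i(r_i!)^{1/r_i}$. We extend this to bounded entries in the usual way (cf. Barvinok, 2016). A row in $[0,1]^n$ with mean $\bar a_i$ is a convex combination of zero-one rows with at most $\lceil n\bar a_i\rceil$ ones, and the permanent is linear in each row. Also $(r!)^{1/r}\le(r+2+\log r)/e$ and $n!\ge(n/e)^n$. Hence, for entries in $[0,B]$ and a uniform random permutation $\pi$,

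$$\mathbb E\prod_ia_{i\pi(i)}\le\prod_i\Big(\bar a_i+B\,\frac{3+\log n}{n}\Big).$$

Apply this $m-1$ times and use $x\le e^{x-1}$. For an $m$-dimensional array with entries in $[0,B]$ and overall mean $\bar a$, and independent uniform permutations, we get

$$\mathbb E\prod_ia\big(i,\pi_2(i),\dots,\pi_m(i)\big)\le n^Ke^{n(\bar a-1)},\tag{2.4}$$

with $K$ depending only on $B$ and $m$.

The sample has density $\prod_ic(U_i)$ with respect to $\bar\mu^{\otimes n}$. The latter measure is invariant under permuting the observations separately in each block, and these permutations change neither $g$ nor $\bar\mu_n$. Average over them, and apply (2.4) to the array $(ce^{\pm tg})(U^1_{i_1},\dots,U^m_{i_m})$. This gives

$$\mathbb E\exp\Big\{\pm nt\,P_ng-n\big(\bar\mu_n(ce^{\pm tg})-1\big)\Big\}\le n^K.$$

The positive part of the exponent therefore has $L^q$ norm at most $K\log n$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

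$$nt\,\|P_ng-\bar\mu_n(gc)\|_q\le K\log n+n\|\bar\mu_nc-1\|_q+Knt^2\|\bar\mu_ng^2\|_q.$$

It remains to bound the middle term. In the Hoeffding decomposition $c=\sum_Ic_I$ under $\bar\mu$, the bounded function $c_I$ depends on the blocks in $I$ and integrates to zero in each of them. Uniformity of the margins gives $c_\emptyset=1$ and $c_{\{j\}}=0$ almost everywhere. For even $q$, a term in the expansion of $\mathbb E(\bar\mu_nc_I)^q$ vanishes if some observation index occurs only once. Only $O(n^{q|I|/2})$ of the $n^{q|I|}$ terms remain. Thus $\|\bar\mu_nc_I\|_q=O(n^{-|I|/2})$, and $\|\bar\mu_nc-1\|_q=O(1/n)$. $\square$

Let $T_{nj}:\Omega_j\to\Omega_j$ be the map equal to $U_i^j$ on $W_i^j$. For $p_j\ge2$ and $T:\Omega_j\to\Omega_j$, define the uniformly bounded functional

$$R_{j,u}(T)=\int_{A_j}k_{j,u}\circ T\,d\mu_j-\int h_{j,u}\circ T\,d\mu_j.$$

The next lemma is proved in the Appendix. Supremum norms of maps are essential suprema.

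**Lemma 3.** *Assume (A2) and $p_j\ge2$. Fix $0<a<1/p_j$ and put $\rho=\lceil n^{1-a}\rceil/n$.*

(i) *$\mathbb P\{\|T_{nj}-\mathrm{id}\|_\infty>\rho\}=O(n^{-q})$ for every $q$. If $p_j\ge3$, then also $\mathbb E\int|T_{nj}-\mathrm{id}|^2d\mu_j\le Kn^{-2/p_j}$.*

(ii) *If $\|T_{nj}-\mathrm{id}\|_\infty\le\rho$, then $|R_{j,u}(T_{nj})|\le K\rho^{2\gamma}$ for each fixed $\gamma\in(0,1)$.*

(iii) *There is a $\kappa>0$ with the following property. If $T_{nj}$ and $T'_{nj}$ come from samples that differ in one observation, and both are within $\rho$ of the identity, then*

$$\int|T_{nj}-T'_{nj}|\,d\mu_j\le K\frac{\log n}n,\qquad|R_{j,u}(T_{nj})-R_{j,u}(T'_{nj})|\le Kn^{-1-\kappa}.$$

Together the two lemmas give our main result.

**Theorem 4.** *Assume (A1) and (A2), with any number of blocks of any dimensions.*

(a) *We have $\sup_u|C_n(u)-\mathbb EC_n(u)-P_nf_u|=o_P(n^{-1/2})$, and $\sqrt n(C_n-\mathbb EC_n)$ converges weakly in $\ell^\infty([0,1]^d)$ to a version of $\mathbb G_C$ with continuous paths.*

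(b) *$\|\mathbb EC_n-C\|_\infty=o(n^{-1/2})+O(n^{-b})$ for every $b<2/p^*$.*

(c) *If $p^*\le3$, then $\sqrt n(C_n-C)$ converges weakly to $\mathbb G_C$ in $\ell^\infty([0,1]^d)$.*

*Proof.* Fix $0<a<1/\max(2,p_1,\dots,p_m)$ and put $\rho=\lceil n^{1-a}\rceil/n$. Let $G_n$ be the event that $\|T_{nj}-\mathrm{id}\|_\infty\le\rho$ for all $j$. Lemma 3(i), and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for scalar blocks, give $\mathbb P(G_n^c)=O(n^{-q})$ for every $q$.

Call a process $\xi_n$ *negligible* if $\mathbb E\max_{u\in\Gamma_n}|\xi_n(u)|=o(n^{-1/2})$. Since $\Gamma_n$ has $(n+1)^d$ points, it suffices that, for some $\kappa>0$,

$$\sup_u\|\xi_n(u)\|_q=O(n^{-1/2-\kappa})\quad\text{for every }q.\tag{2.5}$$

We also use a replacement criterion, in the spirit of the Efron–Stein argument of del Barrio and Loubes (2019) for transport costs. Suppose that $\xi_n$ is uniformly bounded, and that replacing one observation changes it by at most $Kn^{-1-\kappa}$ whenever both samples lie in $G_n$. Then the martingale differences of $\xi_n(u)$ have $L^q$ norm $O(n^{-1-\kappa})$. By Burkholder's inequality, $\xi_n-\mathbb E\xi_n$ satisfies (2.5).

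*Step 1: decomposition.* Put $e_i^j=n\mu_j(W_i^j\cap A_j)-\mathbb I_{A_j}(U_i^j)\in[-1,1]$. Let $\sigma_j$ be the signed measure with mass $e_i^j/n$ at $U_i^j$, that is,

$$\sigma_jk=\int\big(\mathbb I_{A_j}-\mathbb I_{A_j}\circ T_{nj}\big)\,k\circ T_{nj}\,d\mu_j.\tag{2.6}$$

Its total variation satisfies $\|\sigma_j\|\le1$ always, and $\|\sigma_j\|\le K\rho$ on $G_n$. Expanding (2.1) gives

$$C_n=\sum_{J\subset\{1,\dots,m\}}V_J,\qquad V_J(u)=\frac1n\sum_{i=1}^n\prod_{j\in J}e_i^j\prod_{j\notin J}\mathbb I_{A_j}(U_i^j).$$

Here $V_\emptyset(u)=P_n[0,u]$. Given $U_1^j,\dots,U_n^j$, the difference $V_{\{j\}}(u)-\sigma_jk_{j,u}$ is a sum of independent centered terms bounded by $|e_i^j|/n$. By Hoeffding's inequality its $L^q$ norm is $O(\sqrt{\rho/n})$, so it is negligible.

*Step 2: one multivariate block.* If $p_j\ge2$, then (2.6) gives

$$\sigma_jk_{j,u}=\mu_{nj}\ell_{j,u}+R_{j,u}(T_{nj}).$$

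By Lemma 3(iii) and the replacement criterion, the last term differs from its mean by a negligible process. By Lemma 3(ii), that mean is $O(\rho^{2\gamma})$ uniformly in $u$, for each $\gamma<1$.

*Step 3: terms containing a scalar block.* Let $p_j=1$. We adapt the argument of Segers (2012). If $u^j\in\{0,1\}$, all $e_i^j$ vanish almost surely, so let $0<u^j<1$. Put $\alpha_n(t)=\mu_{nj}[0,t]-t$. Since $T_{nj}$ is nondecreasing, the $e_i^j$ have a common sign, and $\sigma_j$ has total mass $-\alpha_n(u^j)$. On $G_n$ it is supported within $\rho$ of $u^j$.

Let $\omega_n(t)$ be the supremum of $|\partial_jC(v)-\partial_jC(w)|$ over $v^j=t$, $0<w^j<1$ and $|v-w|_\infty\le2\rho$. On $G_n$,

$$|\sigma_jk_{j,u}-\mu_{nj}\ell_{j,u}|\le|\alpha_n(u^j)|\,\omega_n(u^j).\tag{2.7}$$

We have $\omega_n\le1$, and $\omega_n\to0$ locally uniformly on $(0,1)$ by (A1). The process $\sqrt n\alpha_n$ converges to a Brownian bridge, which vanishes continuously at $0$ and $1$, and $\sqrt n\|\alpha_n\|_\infty$ is uniformly integrable by DKW. Hence the right side of (2.7) is negligible. So is $V_{\{j\}}(u)-\mu_{nj}\ell_{j,u}$.

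Now let $J$ contain $j$ and another index $l$. For $u\in\Gamma_n$ define $u_\pm\in\Gamma_n$ as follows: keep $u^j$, move each coordinate of $u^l$ by $\pm\rho$ with truncation to $[0,1]$, and set all other coordinates to $1$. Almost surely on $G_n$,

$$|e_i^l|\le\mathbb I_{\{U_i^l\le u_+^l\}}-\mathbb I_{\{U_i^l\le u_-^l\}}.$$

The common sign of the $e_i^j$ then gives $|V_J(u)|\le|V_{\{j\}}(u_+)-V_{\{j\}}(u_-)|$. By the preceding paragraph and (2.2), this is at most $|\alpha_n(u^j)|\omega_n(u^j)$ plus a negligible process. Thus $V_J$ is negligible.

*Step 4: several multivariate blocks.* Let $|J|\ge2$, with $p_j\ge2$ for all $j\in J$. The number $e_i^j$ is a function of $U_i^j$ and $\mu_{nj}$. Hence $V_J(u)=P_ng$ for a function $g$ as in Lemma 2, with $\bar\mu_ng^2\le K\rho$ on $G_n$. Taking $t=(n\rho)^{-1/2}$ shows that $V_J-\widetilde V_J$ satisfies (2.5), where

$$\widetilde V_J(u)=\int c\,d(\nu_1\otimes\dots\otimes\nu_m),\qquad\nu_j=\begin{cases}\sigma_j,&j\in J,\\ \mathbb I_{A_j}\mu_{nj},&j\notin J.\end{cases}$$

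This process is uniformly bounded, and $|\widetilde V_J|\le K\rho^2$ on $G_n$.

Replace one observation, with both samples in $G_n$, and change the factors $\nu_j$ one at a time. For $j\notin J$, the factor changes by at most $2/n$ in total variation. For $j\in J$, the integral against $\nu_j$ of any section of $c$ changes by at most $K\log n/n$, by (2.6), (A2) and Lemma 3(iii). In either case, some other factor has total variation at most $K\rho$, and the remaining ones at most $1$. The total change is therefore at most $K\rho\log n/n$. By the replacement criterion, $\widetilde V_J-\mathbb E\widetilde V_J$ is negligible.

*Step 5: conclusion.* We have shown that

$$C_n(u)-C(u)-P_nf_u-b_n(u)\quad\text{is negligible},\tag{2.8}$$

where $b_n$ is deterministic, $\|b_n\|_\infty=O(\rho^{2\gamma})$, and $b_n=0$ if all blocks are scalar. Taking expectations gives $\max_{\Gamma_n}|\mathbb EC_n-C-b_n|=o(n^{-1/2})$. Hence $C_n(u)-\mathbb EC_n(u)-P_nf_u$ is negligible.

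For $p_j\ge2$, the supremum norm and the Lipschitz constant of $k_{j,u}-k_{j,v}$ are at most $K|u-v|$. For $q>p_j$, (E1) and Morrey's inequality then give $\|h_{j,u}-h_{j,v}\|_\infty\le K|u-v|^{1/q}$. So the classes $\{k_{j,u}\}$ and $\{h_{j,u}\}$ have polynomial covering numbers in the supremum norm.

The class $\{f_u\}$ is built from these classes, indicators of orthants and bounded constants by finitely many sums and products. It is therefore Donsker (Van der Vaart and Wellner, 1996, Section 2.10). Moreover, $u\mapsto f_u$ is continuous into $L^2(C)$. Thus $\sqrt nP_nf_u$ converges weakly to $\mathbb G_C$ and is asymptotically equicontinuous for the Euclidean distance. As $C_n$ and $\mathbb EC_n$ are uniformly Lipschitz, the expansion extends from $\Gamma_n$ to the cube. This proves (a).

For (b), suppose that block $j$ is independent of the rest. Exchangeability gives $\mathbb E[n\mu_j(W_i^j\cap A_j)]=\mu_j(A_j)$. The bias is therefore $\mu_j(A_j)$ times the bias in the model without that block, which still satisfies (A1) and (A2). After removing all such blocks, either the bias is zero or $\max_jp_j=p^*$. If $p^*=1$, then $b_n=0$. Otherwise choose $a$ and $\gamma$ with $2a\gamma\ge b$. The bound passes from $\Gamma_n$ to the cube as before. Finally, (c) follows from (a) and (b), since $2/3>1/2$. $\square$

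## 3. Blocks of dimension four and higher

The restriction in Theorem 4(c) cannot be relaxed for any smooth copula density. To see this, we integrate the density itself against the bias.

**Theorem 5.** *Assume (A1) and (A2). Assume also that $C$ has a density $c$ with respect to $\bar\mu$ that extends to a $d$ times continuously differentiable function on $[0,1]^d$. If $p^*\ge4$, then*

$$\liminf_{n\to\infty}\,n^{2/p^*}\|\mathbb EC_n-C\|_\infty>0.$$

*Moreover, $\sqrt n(C_n-C)$ converges weakly to a tight centered Gaussian process if and only if $p^*\le3$. If $p^*\ge5$, then $\log\|C_n-C\|_\infty/\log n\to-2/p^*$ in probability.*

*Proof.* Let $p=p^*\ge4$ and $T_n(z)=(T_{n1}(z^1),\dots,T_{nm}(z^m))$. At the point $(U^1_{i_1},\dots,U^m_{i_m})$, let $g$ be the average of $c$ over $W^1_{i_1}\times\dots\times W^m_{i_m}$ minus the value of $c$ at that point. Elsewhere let $g=0$. Then $g$ is bounded, $|g|\le K\rho$ on $G_n$, and

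$$P_ng=\int c\,dC_n-P_nc,$$

$$\bar\mu_n(gc)=\int(c-c\circ T_n)\,c\circ T_n\,d\bar\mu=\tfrac12(\bar\mu-\bar\mu_n)c^2-\tfrac12\int(c\circ T_n-c)^2d\bar\mu.$$

We have $\mathbb E\bar\mu_nc^2=\bar\mu c^2+O(1/n)$, because only a fraction $O(1/n)$ of the index tuples contain a repetition. Lemma 2, applied to a constant multiple of $g$, now gives

$$\mathbb E\int c\,d(C_n-C)=-\tfrac12\,\mathbb E\int(c\circ T_n-c)^2d\bar\mu+o(n^{-1/2}).\tag{3.1}$$

Choose a block $j$ of dimension $p$ that is not independent of the rest. Then $c$ depends on $z^j$. Hence there is a box $B\subset\prod_l\Omega_l$ of positive measure on which some partial derivative of $c$ in block $j$ is bounded away from zero. Put $t=n^{-1/p}$. For $L,\eta>0$,

$$\bar\mu\big\{z\in B:\ |T_{nj}(z^j)-z^j|\le Lt,\ |c(T_nz)-c(z)|\le\eta t\big\}\le KL^{p-1}\eta.\tag{3.2}$$

Indeed, fix the other blocks of $z$ and let $z^j$ range over one cell $W_i^j$. Then $c(T_nz)$ is constant. The two conditions confine $p-1$ coordinates to intervals of length $2Lt$ and, given these, the remaining one to an interval of length $K\eta t$. Summing over the $n$ cells gives (3.2).

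By Lemma 3(i), $\mathbb E\mu_j\{|T_{nj}-\mathrm{id}|>Lt\}\le K/L^2$. Choose $L$ and then $\eta$ so that this bound and (3.2) add up to at most $\bar\mu(B)/2$. Then

$$\mathbb E\int(c\circ T_n-c)^2d\bar\mu\ge\eta^2t^2\bar\mu(B)/2.$$

Since $t^2\ge n^{-1/2}$, (3.1) implies

$$\limsup_{n\to\infty}\,n^{2/p}\,\mathbb E\int c\,d(C_n-C)<0.\tag{3.3}$$

The fundamental theorem of calculus, applied in each coordinate, gives a finite signed measure $\lambda$ on $[0,1]^d$ with $c(z)=\lambda\{u:u\ge z\}$. Hence $\int c\,d(C_n-C)=\int(C_n-C)\,d\lambda$, and the lower bound follows.

By Theorem 4(a) and (3.3), $\int\sqrt n(C_n-C)\,d\lambda$ is the sum of a variable with a centered normal limit and a deterministic sequence with negative upper limit. This excludes a tight centered Gaussian limit for the process. The remaining assertions follow from Theorem 4. $\square$

For $p^*=4$ we do not determine whether $\sqrt n(\mathbb EC_n-C)$ converges. A Gaussian limit with nonzero mean remains possible in that case.

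## 4. Randomized ranks and resampling

Ghosal and Sen (2022) define the rank of an observation as a random point of its cell. Given the data, draw $\widehat U_i$ uniformly from $W_i^1\times\dots\times W_i^m$, independently over $i$. Let $\overline C_n$ be the empirical distribution function of these points.

The covariance of $\mathbb G_C$ involves (2.3), but the classical device of half-sampling avoids solving that equation. Let $n$ be even. Split each pair $(X_{2i-1},X_{2i})$ between two groups by an independent fair coin, and let $C_n^+$ and $C_n^-$ be the estimators (2.1) of the two groups.

**Theorem 6.** *Assume (A1) and (A2). Then $\|\overline C_n-C_n\|_\infty=o_P(n^{-1/2})$. Moreover, the conditional law of $\frac12\sqrt n(C_n^+-C_n^-)$ given the data converges weakly, in probability, to the law of $\mathbb G_C$.*

*Proof.* Given the data, $\overline C_n(u)$ is an average of independent indicators and has mean $C_n(u)$. The $i$th indicator is constant unless some cell $W_i^j$ meets a coordinate hyperplane through $u^j$. On $G_n$ the cells have diameter at most $2\rho$, so this happens for at most $Kn\rho$ indices. Hoeffding's inequality gives (2.5) for $\overline C_n-C_n$. The bound extends from $\Gamma_n$ to the cube because $\overline C_n$ is monotone and $C_n$ is Lipschitz.

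Each group is a sample of $n/2$ independent copies of $X$, so $\mathbb EC_n^+=\mathbb EC_n^-$. Theorem 4(a) gives, uniformly in $u$,

$$\tfrac12\sqrt n(C_n^+-C_n^-)(u)=\frac1{\sqrt{n/2}}\sum_{i=1}^{n/2}\varepsilon_i\,\frac{f_u(U_{2i-1})-f_u(U_{2i})}{\sqrt2}+o_P(1),$$

where the $\varepsilon_i$ are the random signs of the coins. The functions $(f_u(z)-f_u(z'))/\sqrt2$ form a centered Donsker class with the covariance of $\mathbb G_C$. The conditional multiplier central limit theorem (Van der Vaart and Wellner, 1996, Theorem 2.9.6) completes the proof. $\square$

When $p^*\le3$, repeated splitting therefore estimates the limit law of the Kolmogorov–Smirnov statistic $\sqrt n\|C_n-C\|_\infty$.

## Appendix

We prove Lemma 3. Fix a block of dimension $p\ge2$ satisfying (A2), and drop the indices $j$ and $u$. Norms now refer to the measure $\mu$. The map $Q$ is Lipschitz and strongly monotone. The matrix $M$ is symmetric, Lipschitz and uniformly elliptic. Besides the Sobolev, Poincaré and trace inequalities, we use three published results.

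**(E1)** Let $\xi\in H^1(\Omega)$ satisfy $\int M\nabla\xi\cdot\nabla g\,d\mu=\int b\cdot\nabla g\,d\mu$ for all $g\in H^1(\Omega)$. Since $\Omega$ is bounded and convex, for $2\le q<\infty$ and every Muckenhoupt $A_q$ weight $v$,

$$\|\nabla\xi\|_{L^q(v)}\le K\|b\|_{L^q(v)},$$

where $K$ depends on $v$ only through its $A_q$ constant (Yang *et al.*, 2020; see Geng and Shen, 2010, for the unweighted Laplacian). We use this with $v=1$, and with $q=2$ and $v(z)=(r+|z-z_1|)^a$ for $0\le a<p$. The $A_2$ constant of this weight does not depend on $r>0$ or $z_1$.

**(E2)** Let $\operatorname{div}(M\nabla\ell)=0$ weakly in a ball $B(z,r)\subset\Omega$, and let $0<\alpha<1$. Then, for $|t-z|\le r/2$,

$$|\nabla\ell(z)|\le Kr^{-1}\operatorname{osc}\ell,\qquad|\nabla\ell(t)-\nabla\ell(z)|\le Kr^{-1-\alpha}|t-z|^\alpha\operatorname{osc}\ell,$$

where the oscillation is over the ball (Gilbarg and Trudinger, 2001, Section 8.11).

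**(E3)** Let $W_\infty$ be the $\infty$-transportation distance. For every $q$ there is a $K$ such that $W_\infty(\mu_n,\mu)\le Kn^{-1/p}\log n$ outside an event of probability $O(n^{-q})$ (García Trillos and Slepčev, 2015, Theorem 1.1).

Call $T:\Omega\to\Omega$ *admissible* if $Q\circ T=\nabla\tilde\psi$ almost everywhere for some convex Lipschitz function $\tilde\psi$. The identity and $T_n$ are admissible. With $\phi=\tilde\psi-\psi$ and $\Delta=|T-\mathrm{id}|$, we have

$$\Delta/K\le|\nabla\phi|\le K\Delta,\qquad|M\nabla\phi-(T-\mathrm{id})|\le K\Delta^2.\tag{A.1}$$

Convexity gives $\tilde\psi(z')-\tilde\psi(z)\ge Q(Tz)\cdot(z'-z)$. Expanding $\psi(z)$ and $\psi(z')$ around $Tz$, we obtain, for almost every $z$ and all $z'\in\Omega$,

$$\Delta(z)^2/K\le\phi(z')-\phi(z)+K|z'-Tz|^2.\tag{A.2}$$

Inequalities of this type underlie the $L^2$ stability bounds of Manole *et al.* (2024). The first lemma compares transport with a linear elliptic equation, an idea taken from the harmonic approximation of Goldman and Otto (2020).

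**Lemma 7.** *Let $T$ be admissible, with $W_\infty(\mu\circ T^{-1},\mu)\le\varepsilon\le1$. Then $\|T-\mathrm{id}\|_\infty\le K\varepsilon^\gamma$ for each fixed $\gamma\in(0,1)$.*

*Proof.* By gluing couplings, choose $Z$ and $Z'$, both with law $\mu$, such that $|Z'-TZ|\le\varepsilon$. Taking expectations in (A.2) gives $\mu\Delta^2\le K\varepsilon^2$.

Put $\rho=\|\Delta\|_\infty$. Choose $z_0$ with $\nabla\tilde\psi(z_0)=Q(Tz_0)$ and $\Delta(z_0)\ge\rho/2$, and let $z_1=(z_0+Tz_0)/2\in\Omega$. Monotonicity of $\nabla\tilde\psi$ gives

$$\nabla\phi(z)\cdot(z-z_0)\ge\big(Q(Tz_0)-Q(z)\big)\cdot(z-z_0).$$

The right side is at least $\rho^2/K$ at $z=z_1$ and hence, after enlarging $K$, on $\Omega\cap B(z_1,\rho/K)$. Therefore

$$\int_{B(z_1,\rho)}\Delta^2d\mu\ge\rho^{p+2}/K.\tag{A.3}$$

In particular $\rho^{p+2}\le K\varepsilon^2$. We may thus assume that $\varepsilon\le\rho$ and that $\rho$ is smaller than any given constant.

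Fix $0<\beta<1$. Let $L\ge2$ be a constant, chosen at the end; until then $K$ does not depend on $L$. Put

$$t=L\rho,\qquad s=L^2\rho,\qquad r=L^3\rho\le\tfrac12,\qquad\omega(z)=(r+|z-z_1|)^{\beta-p}.$$

Write $\|g\|_v^2=\mu(v|g|^2)$ and $N=\|\Delta+\varepsilon\|_\omega$. Note that $\mu\omega\le K$ and $|Z'-Z|\le\Delta(Z)+\varepsilon\le2\rho$.

Let $Y$ have a smooth density with compact support in the interior of $\Omega$, and define

$$S_tg(z)=\mathbb Eg\big((1-t)z+tY\big).$$

Then $\nabla S_tg=(1-t)S_t\nabla g$. The kernel of $S_t$ is supported within $Kt$ of $z$ and is bounded by $Kt^{-p}$, and its gradient is bounded by $Kt^{-p-1}$. Each weight $v=(r+|z-z_1|)^a$ with $|a|<p$ varies by a bounded factor over distances of order $r$. Consequently

$$\|S_tg\|_v+t\|\nabla S_tg\|_v\le K\|g\|_v,\qquad\|g-S_tg\|_v\le Kt\|\nabla g\|_v,\tag{A.4}$$

the second bound following by integration along the segment from $z$ to $(1-t)z+tY$. Also, for $|z'-z|\le t$,

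$$|S_tg(z')-S_tg(z)-\nabla S_tg(z)\cdot(z'-z)|\le t^{-1}|z'-z|^2F(z),\qquad\|F\|_v\le K\|\nabla g\|_v,\tag{A.5}$$

where $F(z)=Kt^{-p}\int_{B(z,Kt)}|\nabla g|\,d\mu$. The same statements hold with $s$ in place of $t$.

We first bound $\nabla S_s\phi$ by duality. For a vector field $b\in L^2$, let $\xi$ be the centered minimizer over $H^1$ of

$$\mathcal E(g)=\tfrac12\int M\nabla g\cdot\nabla g\,d\mu-\int b\cdot\nabla S_sg\,d\mu.$$

It solves the equation in (E1) with datum $(1-s)S_s^*b$, where $S_s^*$ is the adjoint. By (E1) and (A.4), for $0\le a<p$,

$$\|\nabla\xi\|_v+\|\nabla S_t\xi\|_v\le K\|b\|_v.\tag{A.6}$$

As in Savaré (1998), we compare the energies of $\xi$ and $S_t\xi$. By Jensen's inequality, the Lipschitz continuity of $M$ and a change of variables, applying $S_t$ increases the quadratic part of $\mathcal E$ by a factor of at most $1+Kt$. By (A.4) it changes the linear part by at most $K(t/s)\|b\|_{L^2}\|\nabla\xi\|_{L^2}$. Hence

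$$\|\nabla(\xi-S_t\xi)\|_{L^2}^2\le K\big(\mathcal E(S_t\xi)-\mathcal E(\xi)\big)\le KL^{-1}\|b\|_{L^2}^2.$$

The map $b\mapsto\nabla(\xi-S_t\xi)$ is linear. Interpolating the weights (Stein and Weiss, 1958) between this bound and (A.6) with $a=p-\beta/2$ gives

$$\|\nabla(\xi-S_t\xi)\|_{1/\omega}\le KL^{-\theta}\|b\|_{1/\omega},\qquad\theta=\frac{\beta}{2(2p-\beta)}.\tag{A.7}$$

Let $\|b\|_{1/\omega}=1$. Since $\mathbb ES_t\xi(Z')=\mathbb ES_t\xi(Z)$, (A.5) and (A.6) give

$$\big|\mathbb E\,\nabla S_t\xi(Z)\cdot(Z'-Z)\big|\le KN/L.$$

By (A.1), $|Z'-Z-M\nabla\phi(Z)|\le\varepsilon+K\rho\Delta(Z)$. Combining these bounds with (A.7), we find

$$\Big|\int b\cdot\nabla S_s\phi\,d\mu\Big|=\Big|\int\nabla\xi\cdot M\nabla\phi\,d\mu\Big|\le K(\varepsilon+L^{-\theta}N).$$

Thus $\|\nabla S_s\phi\|_\omega\le K(\varepsilon+L^{-\theta}N)$. By (A.5),

$$\mathbb E\,\omega(Z)\,|S_s\phi(Z')-S_s\phi(Z)|\le KN(\varepsilon+L^{-\theta}N).\tag{A.8}$$

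For the remainder $g=\phi-S_s\phi$, use the equality in law of $Z$ and $Z'$, the bound $|\omega(Z)-\omega(Z')|\le Kr^{-1}|Z-Z'|\sqrt{\omega(Z)\omega(Z')}$, and (A.4). They give

$$\mathbb E\,\omega(Z)\big(g(Z')-g(Z)\big)=\mathbb E\big(\omega(Z)-\omega(Z')\big)g(Z')\le Kr^{-1}N\|g\|_\omega\le KN^2/L.\tag{A.9}$$

Multiply (A.2) at $(Z,Z')$ by $\omega(Z)$, take expectations, and insert (A.8) and (A.9):

$$N^2\le K\varepsilon^2+K\varepsilon N+KL^{-\theta}N^2.$$

For $L$ large this gives $N\le K\varepsilon$. Now (A.3) yields $\rho^{2+\beta}\le K\varepsilon^2$, and $\beta$ was arbitrary. $\square$

Let $\delta(z)$ be the distance from $z$ to the union of $\partial\Omega$ and the $p$ coordinate hyperplanes through $u^j$. Uniformly in $u$,

$$\mu\{\delta\le r\}\le Kr.\tag{A.10}$$

Hölder stability of transport maps in total variation was proved by Mérigot *et al.* (2020). We need a nearly linear bound, with a gain where $\delta$ is small. The logarithmic test function below is borrowed from elliptic equations with measure data (cf. Boccardo and Gallouët, 1989).

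**Lemma 8.** *Let $T_0,T_1$ be admissible and within $\rho\le1$ of the identity. Suppose that $|\mu(T_0^{-1}B)-\mu(T_1^{-1}B)|\le\tau$ for all Borel sets $B$, where $0<\tau\le\rho$. With $\Lambda=\tau\log(e/\tau)$,*

$$\int|T_1-T_0|\,d\mu\le K\Lambda,\qquad\int|T_1-T_0|\min(1,\rho/\delta)\,d\mu\le K\rho^{1/(4p)}\Lambda.$$

*Proof.* Write $Q\circ T_i=\nabla\psi_i$, and now let $\phi=\psi_1-\psi_0$, normalized by $\mu\phi=0$. Then $|T_1-T_0|\le K|\nabla\phi|$ and $|\phi|+|\nabla\phi|\le K\rho$. Put $y=\tau+|\phi|$ and

$$D(z)=\sup_{z'\in\Omega}\big\{\nabla\psi_1(z)\cdot(z'-z)-\psi_0(z')+\psi_0(z)\big\}\ge0.$$

Let $\psi_i^*(x)=\sup_{z\in\Omega}(x\cdot z-\psi_i(z))$ and $\vartheta=\psi_0^*-\psi_1^*$. Then $|\vartheta|\le\|\phi\|_\infty$ and, almost everywhere,

$$\vartheta(\nabla\psi_1)=\phi+D,\qquad\vartheta(\nabla\psi_0)\le\phi.$$

Let $\chi(x)=\int_0^x(\tau+|x'|)^{-1}dx'$. Since $\chi(\phi+D)-\chi(\phi)\ge\log(1+D/y)$, the total variation hypothesis gives

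$$\int\min(1,D/y)\,d\mu\le K\int\big[\chi\circ\vartheta(\nabla\psi_1)-\chi\circ\vartheta(\nabla\psi_0)\big]d\mu\le K\Lambda.\tag{A.11}$$

We claim that, for every $\frac12$-Lipschitz function $s\ge0$ on $\Omega$ and every measurable $E\subset\{s>0\}$,

$$\int_E|\nabla\phi|\,d\mu\le K\int_E\min(\rho,D/s)\,d\mu+K\int(s+\rho|\nabla s|)\,d\mu.\tag{A.12}$$

Consider a chord $(x_-,x_+)$ of $\Omega$ parallel to a coordinate axis, and let primes denote derivatives along it. Let $\nu$ be the positive measure $\psi_0''$ on the chord, with an added atom of size $K\rho$ at each endpoint. For almost every $x$ with $s=s(x)>0$,

$$|\phi'(x)|\le\min\big(K\rho,D(x)/s\big)+\nu[x-s,x+s].$$

If the interval contains an endpoint, this follows from $|\phi'|\le K\rho$. Otherwise, take the points $x\pm s$ in the definition of $D$ and use the convexity of $\psi_0$.

If $|x-x_0|\le s(x)$, then $|x-x_0|\le2s(x_0)$. By Fubini's theorem, the last term therefore has integral at most $4\int s\,d\nu$. As $|\psi_0'-\psi'|\le K\rho$ and $\psi''\le K$, integration by parts gives

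$$\int s\,d\nu\le K\int(s+\rho|s'|)\,dx+K\rho\big(s(x_-)+s(x_+)\big).$$

Integrate over the chords, bound the endpoint terms by the trace inequality in $W^{1,1}$, and sum over the axes. This proves (A.12).

Put $I=\mu|\nabla\phi|$. Take $E=\Omega$ and $s=\lambda y$ with a small constant $\lambda$. Then (A.11), (A.12) and Poincaré's inequality give $I\le K\Lambda/\lambda+K\lambda(\tau+I)$. Hence $I\le K\Lambda$, which is the first assertion. Sobolev's inequality also gives $\|y\|_{L^{p/(p-1)}}\le K\Lambda$.

For the second assertion we may assume that $\rho$ is small. Put

$$r=\sqrt\rho,\qquad\lambda=\rho^{-1/(4p)},\qquad\zeta=\min\big(1,(2-\delta/r)_+\big),\qquad s=\lambda\zeta y.$$

The Lipschitz constant of $s$ is at most $K\lambda\sqrt\rho\le\frac12$. On $E=\{\delta\le r\}$ we have $\min(\rho,D/s)\le\lambda^{-1}\min(1,D/y)$. Hölder's inequality and (A.10) give $\mu s\le K\lambda r^{1/p}\Lambda$, and we also have $\mu|\nabla s|\le K\lambda\Lambda/r$. By (A.12),

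$$\int_E|\nabla\phi|\,d\mu\le K\big(\lambda^{-1}+\lambda r^{1/p}+\lambda\rho/r\big)\Lambda\le K\rho^{1/(4p)}\Lambda.$$

Outside $E$ we have $\rho/\delta\le\sqrt\rho$, and the first assertion applies. $\square$

**Lemma 9.** *Let $T_0,T_1$ be admissible and within $\rho\le1$ of the identity. For each fixed $\gamma\in(0,1)$,*

$$|R(T_1)-R(T_0)|\le K\Big(\int|T_1-T_0|\min(1,\rho/\delta)\,d\mu\Big)^\gamma.$$

*Proof.* By (2.3), the field $w=M(\nabla h-\mathbb I_A\nabla k)$ is orthogonal to gradients, and in particular to $Q\circ T_i$. Hence

$$R(T_i)=\int H(z,T_iz)\,d\mu(z),\qquad H(z,t)=\mathbb I_A(z)k(t)-h(t)+w(z)\cdot Q(t).$$

Let $\alpha=(1+\gamma)/2$. By (E1) and Morrey's inequality, $h$ is $\alpha$-Hölder, uniformly in $u$. On the open ball $B(z,\delta)$, where $\delta=\delta(z)$, the indicator $\mathbb I_A$ is constant. There $w=M\nabla\ell$, $\operatorname{div}(M\nabla\ell)=0$ and $\operatorname{osc}\ell\le K\delta^\alpha$. By (E2), $|w(z)|\le K\delta^{\alpha-1}$ and, for $|t-z|\le\delta/2$,

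$$|\nabla_tH(z,t)|=\big|M(t)^{-1}M(z)\nabla\ell(z)-\nabla\ell(t)\big|\le K|t-z|^\alpha/\delta.$$

Let $t_i=T_iz$, so that $|t_1-t_0|\le2\rho$. If $\rho\le\delta/2$, then

$$|H(z,t_1)-H(z,t_0)|\le K|t_1-t_0|\rho^\alpha/\delta\le K|t_1-t_0|^\alpha\rho/\delta.$$

If $\rho>\delta/2$, bounding the three terms of $H$ separately gives $K\delta^{\alpha-1}|t_1-t_0|^\alpha$. In both cases,

$$|H(z,t_1)-H(z,t_0)|\le K\delta^{-(1-\gamma)/2}\big(|t_1-t_0|\min(1,\rho/\delta)\big)^\gamma.$$

Apply Hölder's inequality, noting that $\mu(\delta^{-1/2})\le K$ by (A.10). $\square$

*Proof of Lemma 3.* The first assertion of (i) follows from (E3) and Lemma 7 with $\gamma>ap$.

For the second, let $p\ge3$ and $t=n^{-1/p}$. Take $\phi$ and $\Delta$ as in (A.1) for $T=T_n$, with $\mu\phi=0$. Insert $z'=(1-t)T_nz+tY$ in (A.2), integrate, and use the unweighted case of (A.4):

$$\|\Delta\|_{L^2}^2/K\le(\mu_n-\mu)S_t\phi+Kt\|\Delta\|_{L^2}+Kt^2.$$

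By the embedding $H^1\subset L^{2p/(p-2)}$, each functional $g\mapsto S_tg(z)$ has norm at most $Kt^{1-p/2}$ on the Hilbert space $H^1$. By independence, the norm $N_n$ of $g\mapsto(\mu_n-\mu)S_tg$ therefore satisfies $\mathbb EN_n^2\le Kt^{2-p}/n=Kt^2$. Since $\|\phi\|_{H^1}\le K\|\Delta\|_{L^2}$, we get $\|\Delta\|_{L^2}\le K(N_n+t)$. This proves (i).

For (ii), note that $R(\mathrm{id})=0$ by (2.3). Lemma 9 and (A.10) give $|R(T_n)|\le K(\rho^2\log(e/\rho))^{\gamma'}$ for every $\gamma'<1$. Take $\gamma'>\gamma$.

For (iii), apply Lemma 8 with $\tau=1/n$. This gives the first bound. With Lemma 9 it also gives

$$|R(T_n)-R(T_n')|\le K\big(n^{-1-a/(4p)}\log n\big)^\gamma,$$

and it remains to take $\gamma$ close to $1$. $\square$
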